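\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\net}{A^{\mathrm{net}}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{\bf How Many Hyperwords Preserve the Information on Topic Weights in the Poisson-Process Topic Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Poisson-process topic model describes a document as a cloud of word embeddings. It is fitted by net-rounding, which cuts the embedding space into $M$ cells, called hyperwords, and keeps their counts. We ask how large $M$ must be for the counts to retain a fraction $1-\eps$ of the Fisher information on the topic weights of every document.

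Suppose the number of topics $K$ is fixed, each topic gives probability at least $a$ to its anchor region, and the net may be tailored to the topics. For small $\eps$ and $a$, we show that the worst-case number of hyperwords has exact order $\eps^{-(K-1)}a^{-\lfloor (K-1)/2\rfloor}$ when $K\geq3$, and $\eps^{-1}\log(1/a)$ when $K=2$. The upper bound needs no smoothness and does not involve the embedding dimension. The lower bound holds for every net, even for infinitely differentiable topics on an interval. It comes from documents in which one topic is very rare. When all weights are at least a small number $\omega$, and $a$ is fixed, the worst-case loss of the best net has order $\min\{M^{-1/(K-1)},\,M^{-2/(K-1)}\log(1/\omega)\}$.
\end{abstract}

\section{Introduction}\label{sec:Intro}

Topic models \cite{Hofmann,Blei} explain a collection of documents through a few latent themes. In their classical form they are fitted to word counts. Austern, Guo, Ke and Liu \cite{AGKL} replaced the words by contextualized embeddings from a language model. In their \emph{Poisson-process topic model} (PPTM), the topics are probability densities $\A_1,\ldots,\A_K$ on $\Z=[0,1]^d$. The $n$ documents are independent, and the embeddings of a document with weight vector $w$ form a Poisson process with intensity
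\begin{equation}\label{eq:model}
N\Omega_w(z),\qquad\text{where}\quad \Omega_w(z)=\sum_{k=1}^K w_k\A_k(z).
\end{equation}
Here $w$ lies in the probability simplex $\Delta\subset\mathbb{R}^K$, and $N$ is the expected document length.

Their algorithm, TRACE, begins with \emph{net-rounding}. A net is a partition of $\Z$ into measurable sets $\R_1,\ldots,\R_M$, called \emph{hyperwords}, and each document is replaced by its $M$ hyperword counts. These counts follow a classical topic model, so any classical algorithm can be plugged in. For the weights, \cite[Corollary 4.2]{AGKL} gives the rate $\sqrt{\log(n)/N}$ with quite coarse nets, and coarse nets are recommended for this task. The authors also note that a small $M$ discards information, but they do not say how much.

This loss limits how far the approach can be improved, since no algorithm that receives only the counts can undo it. What makes the loss hard to control is that one net serves the whole corpus, while the informative part of $\Z$ changes from one document to the next.

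\subsection{Results and Contributions}

We call a net $(1-\eps)$-efficient if its counts retain a fraction $1-\eps$ of the Fisher information on $w$, at every interior $w$ and in every direction. We let the net depend on the true topics, which strengthens the lower bounds. Suppose each topic gives probability at least $a$ to its anchor region, the set where all other topics vanish. Let $M^*(\eps,a)$ be the smallest $M$ such that a $(1-\eps)$-efficient net with $M$ hyperwords always exists. Our main result is that, for fixed $K$, $a\leq1/8$ and $\eps\leq1/(100K)$,
\begin{equation}\label{eq:main}
M^*(\eps,a)\asymp \eps^{-(K-1)}\,\Gamma_K(a),\qquad
\Gamma_K(a)=\begin{cases}\log(1/a),&K=2,\\ a^{-\lfloor (K-1)/2\rfloor},&K\geq3.\end{cases}
\end{equation}
The implied constants depend only on $K$. For $K=7$ and $K=13$, the values used in the data analyses of \cite{AGKL}, the orders are $\eps^{-6}a^{-3}$ and $\eps^{-12}a^{-6}$.

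The lower bound in \eqref{eq:main} holds for infinitely differentiable topics that meet the regularity conditions of \cite{AGKL}, already when $d=1$. Net-rounding therefore suffers a curse of dimensionality in the number of topics, and neither smoothness nor a low embedding dimension removes it. The loss can be large. For $K\geq3$, there are such topics for which no net with $M$ hyperwords has efficiency above $17a(M+1)$.

The upper bound holds for arbitrary measurable topics in any dimension. It also has a finite-sample form. For distinguishing any two weight vectors, the counts of a document of length $N$ are at least as informative as the embeddings of a document of length $(1-\eps)N$.

The hard documents in these lower bounds contain a topic of extremely small weight, so they matter only for very large $N$. We therefore also treat documents whose weights are all at least $\omega\leq(4K)^{-4}$. For fixed $K$ and $a\leq1/8$, the worst-case fraction of information lost by the best net with $M$ hyperwords has order
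\begin{equation}\label{eq:main2}
\min\bigl\{M^{-1/(K-1)},\ M^{-2/(K-1)}\log(1/\omega)\bigr\}.
\end{equation}

\subsection{Comparison with Existing Studies}

For the PPTM, \cite{AGKL} studies rates of convergence for the topics and the weights. Fan, Ke and Shi \cite{FKS} obtain the minimax rate for the topic densities at every smoothness level. Their method also estimates the weights from bin counts, with about $K\log(Nn)$ bins. Neither paper compares the counts with the embeddings. Our results concern the constant in front of $N^{-1/2}$, which their rates leave open.

The information lost by quantization has mostly been studied for one parameter value, one prior or one pair of distributions at a time. Poor \cite{Poor} gives high-resolution approximations for Fisher information and $f$-divergences. For a channel with $K$ inputs and a fixed input distribution, the worst-case loss of mutual information with $M$ outputs has order $M^{-2/(K-1)}$ \cite{Tal,KT}. The same order appears in \eqref{eq:main2} when $\omega$ is constant. Our results show that the exponent is halved when one net must serve all weights. Multiplicative guarantees with logarithmically many cells are known for binary inputs \cite{BNOP} and for a fixed pair of distributions \cite{PJL}. These are the closest relatives of \eqref{eq:main}, whose case $K=2$ has a similar logarithm. We know of no earlier sharp result for one quantizer that serves all mixtures of $K$ distributions.

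Our upper bound uses tools from discrete geometry. It rests on Matou\v{s}ek's shallow cutting lemma and follows the plan of his partition theorem \cite{Mat92}, in which the lemma is applied once to select test halfspaces and once to build cells. Partitions with few crossings were used for zonoid approximation in \cite{Mat96} and for relative range counting in \cite{HS}. The exponent $\lfloor(K-1)/2\rfloor$ also occurs when halfspaces are approximated from inside by overlapping sets \cite{MR,DGM}. Hyperwords must be disjoint, so we prove a partition version (Lemma~\ref{lem:partition}). It avoids the logarithm that the crossing bound of \cite{Mat92} carries in dimensions two and three.

\medskip
\noindent{\bf Paper Outline:} Section~\ref{sec:Loss} defines the information loss. Section~\ref{sec:Method} constructs two nets. Section~\ref{sec:Theory} states the upper and lower bounds, and Section~\ref{sec:Discuss} discusses their scope. All proofs are in the appendix.

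\section{Net-Rounding: Information Loss and Interpretation}\label{sec:Loss}

Throughout, $K\geq2$, $D=K-1$ and $s=\lfloor D/2\rfloor$. The letters $c,C$ denote positive constants that depend only on $K$, unless stated otherwise. Write $\A=(\A_1,\ldots,\A_K)'$, $h=\sum_k\A_k$ and $\net(m)=\int_{\R_m}\A$. The anchor region of topic $k$ is
\[
\mathcal{S}_k=\{z:\A_k(z)>0,\ \A_l(z)=0\text{ for all }l\neq k\}.
\]
Let $\Phi(a)$ be the class of topic families with $\int_{\mathcal{S}_k}\A_k\geq a$ for all $k$.

When the topics are known, a document's weights can be learned only from that document. For $w$ with positive entries, the Fisher information matrices of its embeddings and of its counts are $NI(w)$ and $NI^{\R}(w)$, where
\[
I(w)=\int_{\Z}\frac{\A\A'}{w'\A},\qquad I^{\R}(w)=\sum_{m=1}^M\frac{\net(m)\net(m)'}{w'\net(m)},
\]
with $0/0=0$.

\begin{definition}
The \emph{loss} of a net $\R$ is
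\[
\ell(\R)=\sup_{w}\ \sup_{u\neq0,\ \mathbf{1}'u=0}\Bigl\{1-\frac{u'I^{\R}(w)u}{u'I(w)u}\Bigr\},
\]
where $w$ ranges over the interior of $\Delta$. Its \emph{efficiency} is $1-\ell(\R)$. We write $\ell_\omega(\R)$ when $w$ is restricted by $\min_kw_k\geq\omega$.
\end{definition}

If $\ell(\R)>\eps$, then at some $w$ the Cram\'er--Rao bound for some linear function of the weights is inflated by more than $1/(1-\eps)$. This limits every regular estimator based on the counts. The next lemma expresses the loss as a variance within hyperwords. Put $\|u\|_w^2=\sum_ku_k^2/w_k$.

\begin{lemma}\label{lem:basic}
For every net, every interior $w$ and every $u\in\mathbb{R}^K$,
\begin{equation}\label{eq:gap}
u'I(w)u-u'I^{\R}(w)u=\sum_m\min_{y\in\mathbb{R}}\int_{\R_m}\Omega_w\Bigl(\frac{u'\A}{\Omega_w}-y\Bigr)^2 .
\end{equation}
If $\A\in\Phi(a)$, then $a\|u\|_w^2\leq u'I(w)u\leq\|u\|_w^2$. The same bounds hold for $I^{\R}(w)$ if each anchor region is a union of hyperwords.
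\end{lemma}

Thus $K+1$ hyperwords, namely the anchor regions and their complement, already have efficiency at least $a$. Our question is how many more are needed to raise the efficiency from $a$ to $1-\eps$.

\medskip
\noindent{\bf Remark 1}: A fixed dimension-reduction map followed by a fixed Voronoi diagram is a net on the original space. Our lower bounds therefore cover UMAP and $k$-means once these have been fitted and frozen.

\section{Constructing Efficient Nets}\label{sec:Method}

\subsection{Nets from Halfspace Partitions}

Let $(\mathcal{X},\mu)$ be an atomless finite measure space, and let $B:\mathcal{X}\to\Delta$ be measurable with finitely many values. In our application, $B$ approximates the topic relevance vector $\A/h$. A \emph{halfspace} is a set $H_v=\{z:v'B(z)>0\}$ with $v\in\mathbb{R}^K$. For a finite family $\F$ of measurable sets, define
\[
\cut(\F,H)=\sum_{\sigma\in\F:\ \mu(\sigma\setminus H)>0}\mu(\sigma\cap H).
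\]
For a partition, this is the mass of $H$ that lies in cells not contained in $H$.

\begin{lemma}\label{lem:partition}
Suppose $\mu(\mathcal{X})=1$, $0<\eps\leq1$ and $0<a\leq1/8$. There is a partition $\F$ of $\mathcal{X}$ into at most $C\eps^{-D}\Gamma_K(a)$ sets such that $\cut(\F,H)\leq\eps(\mu(H)+a)$ for every halfspace $H$.
\end{lemma}

Integrating over parallel halfspaces turns this geometric statement into a statistical one. No anchor condition is needed at this stage.

\begin{lemma}\label{lem:hinge}
Let $\A_1,\ldots,\A_K$ be any densities on $\Z$, $0<\eps\leq1$ and $0<a\leq1/8$. There is a net with at most $C\eps^{-D}\Gamma_K(a)$ hyperwords such that, for all $u,v\in\mathbb{R}^K$ and all interior $w$,
\begin{align}
\sum_m\bigl(v'\net(m)\bigr)_+&\geq(1-\eps)\int(v'\A)_+-\eps a\max_k(v_k)_+,\label{eq:hinge}\\
u'I^{\R}(w)u&\geq(1-\eps)\,u'I(w)u-\eps a\|u\|_w^2.\label{eq:fisher}
\end{align}
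\end{lemma}

\subsection{An Explicit Threshold Net}\label{subsec:threshold}

When $a$ is fixed, a simpler net has the optimal order. Given an integer $J\geq1$ and $\omega\in(0,1)$, it is built in three steps.
\begin{enumerate}
\item Let $\Z_k$ be the set where $k$ is the first index that maximizes $\A_k(z)$. On $\Z_k$, form the ratios $r_l=\A_l/\A_k\in[0,1]$.
\item For each $l\neq k$, mark $J-1$ quantiles of $r_l$, at levels $j/J$ under $\A_k$ conditioned on $\Z_k$. Also mark $J+1$ points from $0$ to $1$ that are equally spaced in $F(r)=\operatorname{arsinh}\sqrt{r/\omega}$. Split $[0,1]$ into the marked points and the open intervals between them.
\item Assign $z$ to the hyperword given by $k$ and by the pieces that contain its $D$ ratios.
\end{enumerate}
This net has at most $K(4J)^D$ hyperwords. A set $\Z_k$ of zero mass can be left whole.

\section{Theoretical Properties}\label{sec:Theory}

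Fix $\beta>0$. The conditions that \cite[Assumptions 1--3]{AGKL} place on the topics are the following. Each $\A_k$ is $\beta$-H\"older with constant $c_1$. Each anchor region has volume at least $c_2$. The function $h$ is at least $c_3$. All entries and eigenvalues of $\Sigma_{\A}=\int\A\A'/h$ are at least $c_5$. Such topics belong to $\Phi(c_2c_3)$.

We call $\A\in\Phi(a)$ \emph{regular} if it is infinitely differentiable and meets these conditions with $c_2=a/K$ and with $c_1,c_3,c_5$ equal to suitable constants that depend only on $(K,\beta,d)$. The upper bounds below hold on all of $\Phi(a)$.

\subsection{Upper Bound on the Number of Hyperwords}

\begin{theorem}\label{thm:UB}
Let $0<\eps<1$, $0<a\leq1/8$ and $\A\in\Phi(a)$. There is a net $\R$, depending on $\A$, with at most $C\eps^{-(K-1)}\Gamma_K(a)$ hyperwords and $\ell(\R)\leq\eps$. Each anchor region is a union of its hyperwords, and
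\begin{equation}\label{eq:relative}
\sum_m\bigl(v'\net(m)\bigr)_+\geq(1-\eps)\int(v'\A)_+\qquad\text{for all }v\in\mathbb{R}^K.
\end{equation}
\end{theorem}

Inequality \eqref{eq:relative} has consequences at every document length.

\begin{corollary}\label{cor:simulate}
Suppose $\A\in\Phi(a)$ is known, and use the net of Theorem~\ref{thm:UB}. The following hold for every $N>0$.
\begin{enumerate}
\item[(a)] Given $w,\tilde w\in\Delta$, there is a randomization that turns the counts of a document of expected length $N$ into the embeddings of a document of expected length $(1-\eps)N$. It is exact under both $w$ and $\tilde w$.
\item[(b)] There is a randomization of the counts of $n$ documents, not depending on their weights, whose output is within total variation distance $\sqrt{nK\eps/a}$ of the law of their embeddings.
\end{enumerate}
\end{corollary}

We do not claim that the bound in (b) is sharp.

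\subsection{Lower Bound with Discussions of Optimality}

\begin{theorem}\label{thm:LB}
There is an absolute constant $c_0>0$ with the following property. Let $K\geq2$, $d\geq1$, $\beta>0$, $0<a\leq1/8$ and $0<\eps\leq1/(100K)$. There is a regular $\A\in\Phi(a)$ for which every net with $\ell(\R)\leq\eps$ has
\[
M\geq(c_0/\eps)^{K-1}\,\Gamma_K(a).
\]
Without the factor $\Gamma_K(a)$, the statement holds for all $\eps\in(0,1)$.
\end{theorem}

Theorems~\ref{thm:UB} and~\ref{thm:LB} give \eqref{eq:main}. Because $c_0$ is absolute, $M$ must grow exponentially in $K$ for any fixed $\eps<c_0$.

The exponents can be understood as follows. Suppose topic $K$ is rare in a document. The embeddings that reveal its weight are those with $\A_l/\A_K\lesssim w_K/w_l$ for all $l<K$. They fill an orthant in the space of the $K-1$ ratios. A hyperword that extends beyond this orthant is flooded by the common topics and becomes useless. The net must therefore approximate from inside every orthant whose mass exceeds $a$. A pair of ratios can host about $1/a$ orthants with disjoint contents, and each of these needs a grid of $\eps^{-2}$ cells. There are $\lfloor(K-1)/2\rfloor$ such pairs, and their requirements multiply.

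For nets far below the size \eqref{eq:main}, almost all of the information can be lost.

\begin{proposition}\label{prop:coarse}
Let $K\geq3$, $0<a\leq1/8$ and $M\geq1$. There is a regular $\A\in\Phi(a)$ for which every net with at most $M$ hyperwords has efficiency at most $17a(M+1)$. If $K\in\{3,4\}$ and $C\leq M\leq1/a$, then every $\A\in\Phi(a)$ has a net with at most $M$ hyperwords and efficiency at least $caM$.
\end{proposition}

\subsection{Optimal Loss When the Weights Are Bounded Below}

A topic of weight below $1/N$ contributes less than one embedding on average. The choice $\omega=1/N$ in the next theorem is therefore natural for documents of length $N$.

\begin{theorem}\label{thm:omega}
Let $0<a\leq1/8$, $0<\omega\leq(4K)^{-4}$ and $M\geq1$. Let $\delta(M,\omega)$ be the quantity in \eqref{eq:main2}. Then
\[
c\,\delta(M,\omega)\ \leq\ \sup_{\A\in\Phi(a)}\ \inf_{|\R|\leq M}\ \ell_\omega(\R)\ \leq\ \frac{C}{a}\,\delta(M,\omega).
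\]
For $M\geq K4^D$, the upper bound is attained by the threshold net. If $\omega\leq M^{-2\beta}$, the lower bound is attained by a regular family.
\end{theorem}

For $\omega>0$, the net can also be built from estimated topics, for instance from a separate training corpus.

\begin{corollary}\label{cor:plugin}
Let $\A\in\Phi(a)$, and let $\widehat\A_1,\ldots,\widehat\A_K$ be densities with $\sum_k\|\widehat\A_k-\A_k\|_1\leq\eta$. The net that Lemma~\ref{lem:hinge} gives for $\widehat\A$ satisfies $\ell_\omega(\R)\leq2\eps+9\eta/(a\omega)$ under $\A$.
\end{corollary}

\section{Discussion}\label{sec:Discuss}

We have determined, for fixed $K$, how many hyperwords are needed in the worst case to make net-rounding nearly lossless for the topic weights. The answer depends on the number of topics and on the anchor mass. It does not depend on the embedding dimension or on smoothness. The lower bounds apply only to procedures that see a document through one shared net. A final likelihood step on the document's own embeddings is not subject to them.

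Several questions remain. We have not tracked the dependence of the upper bound on $K$. Theorem~\ref{thm:omega} is sharp in $(M,\omega)$, but its two sides differ by a factor $1/a$. The net of Theorem~\ref{thm:UB} comes from an existence argument, and its cells need not be Voronoi cells. Finally, the bounds are worst-case statements, and topics fitted to real text may need far fewer hyperwords.

\appendix
\section{Proofs of Theoretical Results}

\subsection{Proof of Lemma~\ref{lem:basic}}

Let $f=u'\A/\Omega_w$. The minimum in \eqref{eq:gap} equals $\int_{\R_m}\Omega_wf^2-(\int_{\R_m}\Omega_wf)^2/\int_{\R_m}\Omega_w$, and summing over $m$ gives the identity. By Cauchy--Schwarz, $(u'\A)^2/w'\A\leq\sum_k(u_k^2/w_k)\A_k$, with equality on each anchor region. Integration gives both bounds for $I(w)$. The same argument applies to the vectors $\net(m)$. \qed

\subsection{Proof of Lemma~\ref{lem:partition}}

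Shrinking or splitting the sets in $\F$ cannot increase $\cut(\F,H)$. There are finitely many halfspaces. Since $\mathbf{1}'B=1$, each has a \emph{representative} $v$ for which $v'B$ never vanishes, obtained by subtracting a small multiple of $\mathbf{1}$.

First let $K=2$. Since $\mu$ is atomless, there is a uniform variable $U$ on $\mathcal{X}$ such that $B_1$ is a nondecreasing function of $U$. Up to null sets, each halfspace is $\{U<p\}$ or $\{U>1-p\}$, where $p$ is its mass. Cut the range of $U$ at $1/2$, at the points $a((1+\eps)^j-1)<1/2$, and at their reflections about $1/2$. This gives at most $C\eps^{-1}\log(1/a)$ cells. A halfspace of mass $p$ splits at most one cell, and that cell has mass at most $\eps(p+a)$.

From now on $K\geq3$, so that $D\geq2$ and $s\geq1$. A hyperplane \emph{crosses} a set if the set has points strictly on both sides of it. A vector $y$ crosses a set if $y^\perp$ does. We quote the following result.

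\begin{lemma}[Shallow cutting lemma \cite{Mat92}]\label{lem:Mat}
Consider $n_0$ nonvertical hyperplanes in general position in $\mathbb{R}^D$, and let $k\geq0$ and $1\leq r\leq n_0$. The set of points with at most $k$ hyperplanes below them can be covered by at most $Cr^{s}(1+kr/n_0)^{D-s}$ closed, possibly unbounded, simplices, each crossed by at most $n_0/r$ hyperplanes.
\end{lemma}

We need a weighted form that treats points and halfspaces symmetrically.

\begin{lemma}\label{lem:cones}
Let $t>0$, $\Lambda\geq1$ and $0<\eps\leq1$. Let $\nu$ be a finitely supported measure on $\mathbb{R}^K$ of mass at most $\Lambda t$. Let $X\subset\mathbb{R}^K$ be finite. Suppose each $x\in X$ has $x'y\neq0$ on the support of $\nu$, and $\nu\{y:x'y>0\}\leq t$. Then $X$ is covered by at most $C\eps^{-D}\Lambda^s$ convex cones, each with at most $C$ generators, such that the vectors crossing any one cone have $\nu$-mass at most $\eps t$.
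\end{lemma}

\begin{proof}
If $\nu$ has mass at most $\eps t$, take the whole space. Otherwise fix $o\in X$, and replace $y$ by $-y$ whenever $o'y>0$. This does not affect crossings. Now $o'y<0$ on the support of $\nu$, and $\nu\{y:x'y>0\}\leq2t$ for $x\in X$.

Apply an invertible linear map to $X$, and its inverse transpose to $\nu$, so that $o=-e_K$ and $x_1\neq0$ for every $x\in X$ that is not a multiple of $o$. Then $y_K>0$ on the support of $\nu$. The multiples of $o$ lie on two rays, which no vector crosses. Rescale the other points by positive factors into the affine spaces $\{x_1=1\}$ and $\{x_1=-1\}$, and treat the two spaces separately. In each space, $y$ defines a nonvertical hyperplane, which passes below $x$ exactly when $x'y>0$.

Choose $Q$ so large that $Q\eps t\geq1$ and $Q\nu(\{y\})\geq1$ on the support. Replace each hyperplane by $\lceil Q\nu(\{y\})\rceil$ nearby copies, all in general position, without changing signs on $X$. The number of copies is $n_0\leq2Q\Lambda t$. Apply Lemma~\ref{lem:Mat} with $k=4Qt$ and $r=n_0/(Q\eps t)$. Since $r\leq2\Lambda/\eps$ and $kr/n_0=4/\eps$, we obtain at most $C\eps^{-D}\Lambda^s$ simplices. Each is crossed by at most $Q\eps t$ copies.

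Intersect the simplices with a fixed cube containing the points. This gives polytopes with at most $C$ vertices. Let the perturbations tend to zero, along a subsequence on which all vertices converge. The limit polytopes still cover the points. If $y$ crosses a limit polytope, then all of its copies eventually cross the corresponding simplex. Such vectors therefore have mass at most $\eps t$. Take the cones over the limit polytopes.
\end{proof}

The next lemma covers most of the space. We will then iterate it on the remainder.

\begin{lemma}\label{lem:round}
Let $\theta=2^{-D-1}$, $\mu(\mathcal{X})\leq V$, $0<a\leq V$ and $0<\eps\leq1$. There is a family $\F$ of at most $C\eps^{-D}(V/a)^s$ disjoint sets that leaves mass at most $\theta V$ uncovered and satisfies $\cut(\F,H)\leq C\eps(\mu(H)+a)$ for every halfspace $H$.
\end{lemma}

\begin{proof}
{\bf Step 1}: Test halfspaces. Consider the levels $p=2^ja<2V$ with $j\geq0$. At level $p$, apply Lemma~\ref{lem:cones} with $\nu=\mu\circ B^{-1}$, $t=p$ and $\Lambda=2V/p$. For $X$, take representatives of all halfspaces of mass at most $p$.

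For each cone that meets $X$, fix a point $v\in X$ in it, and let $v_1,v_2,\ldots$ be its generators. Its \emph{tests} are the halfspaces $T_i=H_{v_i+\zeta v}$, with $\zeta>0$ small. Let $H$ be any halfspace whose representative in $X$ lies in this cone. If $B(z)$ does not cross the cone, then $z$ belongs either to all of $H,T_1,T_2,\ldots$ or to none of them. If $B(z)$ crosses the cone, then $v_i'B(z)<0$ for some $i$, so $z\notin T_i$. The crossing points have mass at most $\eps p$. Hence
\[
\mu(T_i)\leq2p,\qquad \bigcap_iT_i\subset H,\qquad \mu\Bigl(H\setminus\bigcap_iT_i\Bigr)\leq\eps p.
\]
A set that is not contained in $H$ is not contained in some $T_i$. So every disjoint family satisfies
\begin{equation}\label{eq:tests}
\cut(\F,H)\leq\eps p+\sum_i\cut(\F,T_i).
\end{equation}
There are at most $C\eps^{-D}(V/p)^s$ tests at level $p$. We write $p_T$ for the level of a test $T$. Every halfspace has a level with $\mu(H)\leq p\leq2(\mu(H)+a)$. By \eqref{eq:tests}, it suffices to obtain $\cut(\F,T)\leq C\eps p_T$ for all tests.

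\medskip
\noindent{\bf Step 2}: A random partition. Let $\lambda$ be any probability vector on the tests. Let $\nu$ put mass $\lambda_T/p_T$ on a representative of $T$, so that its total mass is at most $1/a$. Define the depth $\mathrm{dep}(z)=\sum_{T\ni z}\lambda_T/p_T$. It is a function of $B(z)$, and $\int\mathrm{dep}\,d\mu\leq2$.

For $t=2^j/V$ with $j\geq0$, let $X_t$ be the set of values of $B$ at which $t/2<\mathrm{dep}+1/V\leq t$. This set is empty unless $t<4/a$. Apply Lemma~\ref{lem:cones} to each nonempty $X_t$ with $\Lambda=4/(at)$, and assign each value to one cone that contains it. Since $s\geq1$, the bounds on the numbers of cones form a geometric series. We obtain a partition $\mathcal{P}$ into at most $M_0=C_1\eps^{-D}(V/a)^s$ classes, where $C_1\geq1$ depends only on $K$. If $z\in T$ and the class of $z$ is not contained in $T$, then the representative of $T$ crosses the cone of that class. Therefore
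\[
\sum_T\lambda_T\frac{\cut(\mathcal{P},T)}{p_T}\leq2\eps\int\Bigl(\mathrm{dep}+\frac1V\Bigr)d\mu\leq6\eps .
\]
There are finitely many tests, and finitely many partitions of the values of $B$. By the minimax theorem, some random partition $\mathcal{P}$ with at most $M_0$ classes has $\E\,\cut(\mathcal{P},T)\leq6\eps p_T$ for all tests. Split each class into pieces of mass at most $V/M_0$. The bound is preserved, and $\mathcal{P}$ now has at most $2M_0$ sets.

\medskip
\noindent{\bf Step 3}: Sampling cells. This step is in the spirit of the rounding in \cite{KleinbergTardos}. Put $\pi(\sigma)=\mathbb{P}(\sigma\in\mathcal{P})$. Then $\sum_\sigma\pi(\sigma)\leq2M_0$, and $\sum_{\sigma\ni z}\pi(\sigma)=1$ for every $z$. For a large constant $\kappa$, form $\F_0$ by keeping each $\sigma$ independently with probability $1-e^{-\kappa\pi(\sigma)}$. Then $\E|\F_0|\leq2\kappa M_0$, and each point is uncovered with probability $e^{-\kappa}$.

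The variable $\cut(\F_0,T)$ is a sum of independent terms in $[0,V/M_0]$, and its mean is at most $6\kappa\eps p_T$. Say that $T$ \emph{fails} if this sum exceeds $36\kappa\eps p_T$. Put $y=\eps^{1-D}(V/a)^{s-1}\geq1$. By the Chernoff bound, a test at level $2^ja$ fails with probability at most
\[
2^{-36\kappa\eps p_TM_0/V}\leq2^{-\kappa2^jy}.
\]
The masses of the tests at one level sum to at most $CV\eps^{-D}(V/a)^{s-1}$. This is at most $CVy^2$, because $D\geq2$. Hence the points that are uncovered or lie in a failed test have expected mass at most
\[
V\Bigl(e^{-\kappa}+C\sum_{j\geq0}y^22^{-\kappa2^jy}\Bigr)\leq\frac{\theta V}{3},
\]
for a constant $\kappa$ that depends only on $K$. By Markov's inequality, in some outcome this mass is at most $\theta V$ and $|\F_0|\leq6\kappa M_0$.

Remove all points of failed tests from the sets in $\F_0$. Then shrink the sets so that they are disjoint and have the same union. In the resulting family $\F$, failed tests have cut zero, and every other test has cut at most $36\kappa\eps p_T$.
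\end{proof}

We now finish the proof of Lemma~\ref{lem:partition}. In round $i=0,1,\ldots$, apply Lemma~\ref{lem:round} to the uncovered part of $\mathcal{X}$, with $V=\theta^i$. Let $i_0$ be the first index with $\theta^{i_0}<a$.

For $i<i_0$, use the parameters $(a,2^{-i}\eps)$. Since $2^D\theta^s\leq1/2$, this round adds at most $C2^{-i}\eps^{-D}a^{-s}$ sets. It adds at most $C2^{-i}\eps(\mu(H)+a)$ to the cut of $H$.

For $i=i_0+k$ with $2^k\eps\leq1$, use the parameters $(\theta^i,2^k\eps)$. This round adds at most $C2^{-kD}\eps^{-D}$ sets, and at most $C(2\theta)^k\eps a$ to the cut.

At the first $k$ with $2^k\eps>1$, the uncovered mass is at most $a\theta^k\leq\eps a$. Make the remainder one last set. All the series above are geometric. So the partition has at most $C\eps^{-D}a^{-s}$ sets, and its cuts are at most $C\eps(\mu(H)+a)$. Replacing $\eps$ by $\eps/C$ gives the claim. \qed

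\subsection{Proof of Lemma~\ref{lem:hinge}}

Let $d\mu=K^{-1}h\,dz$ and $B=\A/h$, with $B=e_1$ where $h=0$. First suppose $B$ has finitely many values. Take the partition of Lemma~\ref{lem:partition}, with $a/K$ in place of $a$. Fix $v$, put $\bar v=\max_k(v_k)_+$, and let $E$ be the union of the cells with $\mu(\R_m\setminus H_v)>0$. On every other cell, $v'B>0$ almost everywhere. For $t\geq0$, the set $H_{v-t\mathbf{1}}=\{v'B>t\}$ is contained in $H_v$, so $\mu(E\cap H_{v-t\mathbf{1}})\leq\cut(\R,H_{v-t\mathbf{1}})$. It follows that
\begin{align*}
\int(v'B)_+d\mu-\sum_m\Bigl(\int_{\R_m}v'B\,d\mu\Bigr)_+
&\leq\int_E(v'B)_+d\mu=\int_0^{\bar v}\mu(E\cap H_{v-t\mathbf{1}})\,dt\\
&\leq\eps\int(v'B)_+d\mu+\frac{\eps a\bar v}{K}.
\end{align*}
Multiplying by $K$ gives \eqref{eq:hinge}.

For general $B$, keep $\mu$ fixed and approximate $B$ uniformly by maps $B^{(j)}$ into $\Delta$ with finitely many values. Let $\R^{(j)}$ be the corresponding partitions, padded with empty sets to a common size $M$. By the Dvoretzky--Wald--Wolfowitz theorem \cite{DWW}, for atomless $\mu$ the arrays $(\int_{\R_m}B\,d\mu)_{m\leq M}$, taken over all measurable partitions, form a compact set. So, along a subsequence, $(\int_{\R^{(j)}_m}B^{(j)}d\mu)_m$ converges to the array of some partition $\R$. For each fixed $v$, the inequality above passes to the limit.

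Finally, for $y>0$,
\[
\frac{x^2}{y}=2\int_0^\infty\bigl[(x-ty)_++(-x-ty)_+\bigr]dt .
\]
Apply \eqref{eq:hinge} with $v=\pm u-tw$, bound the maximum over $k$ by the sum, and integrate over $t$. This gives \eqref{eq:fisher}. \qed

\subsection{Proofs of Theorem~\ref{thm:UB} and Corollaries~\ref{cor:simulate} and~\ref{cor:plugin}}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
For $\A\in\Phi(a)$, the anchor regions give $\int(v'\A)_+\geq a\max_k(v_k)_+$ and $u'I(w)u\geq a\|u\|_w^2$. So Lemma~\ref{lem:hinge}, applied with $\eps/2$, yields \eqref{eq:relative} and $\ell(\R)\leq\eps$. Refine the net by the anchor regions and their complement. This multiplies its size by at most $K+1$, and it preserves both inequalities.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simulate}]
(a) Blackwell's theorem for dichotomies \cite{Blackwell} states that some Markov kernel maps $(P,Q)$ to $(P_1,Q_1)$ if $\|P-tQ\|_1\geq\|P_1-tQ_1\|_1$ for all $t\geq0$. Let $P,Q$ be the hyperword distributions under $w,\tilde w$. Let $P_1$ and $Q_1$ be $(1-\eps)\Omega_w$ and $(1-\eps)\Omega_{\tilde w}$, each with an added atom of mass $\eps$ at a symbol meaning ``delete''. For probability measures,
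\[
\|P-tQ\|_1=2\int(P-tQ)_++t-1=2\int(tQ-P)_++1-t.
\]
Use the first form for $t\geq1$ and the second for $t<1$. In both cases the added atom contributes nothing to the positive part, so \eqref{eq:relative} gives Blackwell's condition. Apply the kernel independently to every hyperword occurrence. The output is a Poisson process with the required intensity.

(b) Let $\mathrm{kl}(x,y)=x\log(x/y)-x+y$, and let $\mathrm{KL}$ denote its sum or integral. We have
\[
\mathrm{kl}(x,y)=\int_1^\infty(x-ty)_+\frac{dt}{t}+\int_0^1(ty-x)_+\frac{dt}{t}.
\]
Let $\widehat w$ be any positive vector, not necessarily normalized. By \eqref{eq:relative}, net-rounding reduces $\mathrm{KL}(\Omega_w,\Omega_{\widehat w})$ by at most a fraction $\eps$. By the chain rule, the reduction equals the average divergence within hyperwords. Using convexity and $\mathrm{kl}(x,y)\leq(x-y)^2/y$, we get
\begin{equation}\label{eq:KL}
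\sum_m\Omega_w(\R_m)\,\mathrm{KL}\bigl(\Omega_w(\cdot|\R_m),\Omega_{\widehat w}(\cdot|\R_m)\bigr)\leq\eps\,\mathrm{KL}(w,\widehat w)\leq\eps\sum_k\frac{(w_k-\widehat w_k)^2}{\widehat w_k}.
\end{equation}
Split the counts of each document into two independent halves by fair coin flips. Let $a_k=\int_{\mathcal{S}_k}\A_k$. In one half, the count $Y_k$ in $\mathcal{S}_k$ is Poisson with mean $Nw_ka_k/2$. Put $\widehat w_k=2(Y_k+1)/(Na_k)$. A Poisson variable $Y$ with mean $\lambda$ has $\E[\lambda^2/(Y+1)]\leq\lambda$. Hence $\E[(w_k-\widehat w_k)^2/\widehat w_k]\leq2/(Na)$.

Replace each occurrence of $\R_m$ in the other half by a draw from $\Omega_{\widehat w}(\cdot|\R_m)$. Do the same with the two halves exchanged. Given the split counts, the true embeddings are independent draws from $\Omega_w(\cdot|\R_m)$. By \eqref{eq:KL}, the divergence between the true and the simulated laws is at most $2K\eps/a$ per document. Pinsker's inequality gives the claim.
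\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plugin}]
Let $\|u\|_w=1$ and $\min_kw_k\geq\omega$. On the positive orthant, $f=u'x/w'x$ satisfies $|f|\leq\omega^{-1/2}$. So the partial derivatives $2fu_k-f^2w_k$ of $(u'x)^2/w'x$ are at most $3/\omega$ in absolute value. Replacing $\widehat\A$ by $\A$ therefore changes each of $u'Iu$ and $u'I^{\R}u$ by at most $3\eta/\omega$. By \eqref{eq:fisher}, $u'Iu-u'I^{\R}u\leq\eps(u'Iu+a)+9\eta/\omega$ under $\A$. Divide by $u'Iu\geq a$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:LB} and Proposition~\ref{prop:coarse}}\label{app:LB}

All topics in this subsection depend only on the first coordinate of $z$, so we work on $[0,1]$.

\medskip
\noindent{\bf Step 1}: Construction of the topics. Consider the step function that equals $Ke_k$ on $[\frac{3(k-1)}{4K},\frac{3k}{4K})$ for $1\leq k\leq K$, and $\mathbf{1}$ on $[\frac34,1]$. Extend it by constants beyond $[0,1]$, and convolve it with a smooth even probability density supported on $[-\frac1{8K},\frac1{8K}]$. The result $\A^0$ consists of $K$ smooth densities that sum to $K$. It equals $Ke_k$ on an interval $G_k$ of length $1/(2K)$, and it equals $\mathbf{1}$ on $[\frac78,1]$.

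In the rest of this subsection, ``mass'' refers to $\A_K^0$. The interval $G_K$ has mass $1/2$. Inside it, place an interval of mass $a$, and $P$ further intervals, called \emph{plateaus}, of total mass $1/8$. Separate and surround these intervals by transition intervals of total mass $a$. Let $r:[0,1]\to[0,1]^D$ be a smooth map that is zero on the first interval, constant on each plateau, and equal to $\mathbf{1}$ outside all of these intervals. The plateau values are chosen below. For $0<\tau\leq1/2$, define
\begin{equation}\label{eq:topics}
\A_K=\A_K^0,\qquad \A_l=\Bigl(1-\tau\int r_l\A_K^0\Bigr)\A_l^0+\tau r_l\A_K^0\quad(1\leq l\leq D).
\end{equation}

These are smooth densities. For $l\leq D$, the interval $G_l$ lies in the anchor region of topic $l$ and has probability at least $1/4$ under that topic. The interval on which we set $r=0$ lies in the anchor region of topic $K$, and it has length $a/K$. So $\A\in\Phi(a)$. Next, $K/2\leq h\leq K^2$, and the interval $[\frac78,1]$ bounds the entries of $\Sigma_{\A}$ from below. For $x\in\mathbb{R}^K$, we have $|x'\A|\geq K|x_l|/2$ on $G_l$, and $x'\A=K(x_K+\tau\sum_lr_lx_l)$ on $G_K$. Hence $x'\Sigma_{\A}x\geq c\|x\|^2$. The family is therefore regular whenever $\tau\max_l\|r_l\|_{C^\beta}$ is bounded by a constant depending on $(K,\beta,d)$. For any given $r$, we can ensure this by taking $\tau$ small.

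\medskip
\noindent{\bf Step 2}: Reduction to a conditional variance. For $\gamma\in(0,\infty)^D$, define
\begin{equation}\label{eq:gamma}
w\propto(\gamma_1,\ldots,\gamma_D,\tau)',\qquad u=e_K-w,\qquad g_\gamma=\frac{1}{1+\gamma'r}.
\end{equation}
By \eqref{eq:topics}, $\Omega_w\geq w_K\A_K/g_\gamma$, with equality on $G_K$. Since $u'\A/\Omega_w=\A_K/\Omega_w-1$,
\begin{equation}\label{eq:info}
w_K\,u'I(w)u=w_K\int\frac{\A_K^2}{\Omega_w}-w_K\leq\int\A_Kg_\gamma.
\end{equation}
Let $z$ be drawn from $\A_K$ conditioned on the plateaus, and let $m(z)$ be its hyperword. In \eqref{eq:gap}, restrict the integrals to the plateaus and use $1/g_\gamma\geq1$. Together with \eqref{eq:info}, this gives
\begin{equation}\label{eq:var}
\ell(\R)\int\A_Kg_\gamma\ \geq\ \frac18\,\E\,\Var\bigl(g_\gamma(z)\,\big|\,m(z)\bigr).
\end{equation}
Neither the integral nor the variance depends on $\tau$. The same inequality holds for $\ell_\omega(\R)$ if $\min_kw_k\geq\omega$.

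Let $\tilde z$ be a conditionally independent copy of $z$ given $m(z)$. The expected variance in \eqref{eq:var} equals $\frac12\E(g_\gamma(z)-g_\gamma(\tilde z))^2$. Suppose the plateaus have equal mass, and each has at most $V_0$ designated neighbors, including itself. Given a hyperword of probability $p_m$, the point $\tilde z$ falls in a neighbor of the plateau of $z$ with probability at most $V_0/(Pp_m)$. Summing over hyperwords,
\begin{equation}\label{eq:nbr}
\mathbb{P}(z\text{ and }\tilde z\text{ lie in neighboring plateaus})\leq MV_0/P.
\end{equation}

In Steps 3--5, each plateau is labelled by a vector $X$ of positive integers, and $r_l=\rho^{X_l}$ on it. For a vector $\xi$ of positive integers, take $\gamma_l=\rho^{1/2-\xi_l}$. As $\rho\to0$, the function $g_\gamma$ tends on the plateaus to the indicator of the \emph{orthant} $\{X\geq\xi\}$. It tends to zero where $r=\mathbf{1}$. The rest of the space has mass at most $2a$. Hence $\int\A_Kg_\gamma$ is at most the mass of the orthant plus $2a+o(1)$. The right side of \eqref{eq:var} converges uniformly over all nets. We may therefore compute with indicators and then fix a sufficiently small $\rho$.

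\medskip
\noindent{\bf Step 3}: A product of planar configurations. Fix integers $q\geq1$ and $1\leq b\leq1/(8a)$. Use $P=b^sq^D$ plateaus of equal mass, indexed by $j\in\{0,\ldots,b-1\}^s$ and $x\in\{1,\ldots,q\}^D$. Set
\[
X_{2t-1}=qj_t+x_{2t-1},\qquad X_{2t}=q(b-1-j_t)+x_{2t}\qquad(1\leq t\leq s),
\]
and set $X_D=x_D$ if $D$ is odd. For $0\leq k<b$ and $1\leq i\leq q$, the set $\{j_t=k,\ x_{2t-1}\geq i\}$ is an orthant. Indeed, take $\xi_{2t-1}=qk+i$, take $\xi_{2t}=q(b-1-k)+1$, and set the other entries of $\xi$ to $1$. The same holds for $\{j_t=k,\ x_{2t}\geq i\}$, and for $\{x_D\geq i\}$ when $D$ is odd.

List all of these orthants, together with $q$ further copies of each $\{j_t=k\}$. The list has at most $2Dqb$ members, and each plateau lies in at most $2Dq$ of them. In the limit, the integrals in \eqref{eq:var} therefore sum over the list to at most
\[
2Dq\Bigl(\frac18+2ab\Bigr)\leq\frac34Dq.
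\]
Two plateaus with the same $j$ are separated by $\|x-\tilde x\|_1$ members of the list. Two plateaus with different $j$ are separated by at least $2q$ members. Call two plateaus neighbors if at most $D$ members separate them. If $b=1$ or $q\geq D$, neighbors have the same $j$, so we can take $V_0=2^D\binom{2D}{D}\leq8^D$.

Suppose $M\leq\frac12(q/8)^Db^s$. By \eqref{eq:nbr}, the expected variances sum to at least $(D+1)/4$ in the limit. Summing \eqref{eq:var} over the list gives $\ell(\R)\geq1/(32q)$ for small $\rho$. Take $q=\lfloor1/(33\eps)\rfloor$, so that $\ell(\R)>\eps$. Every net with loss at most $\eps$ thus has
\[
M>\tfrac12(528\,\eps)^{-D}b^s.
\]
If $\eps\leq1/(100K)$, then $q\geq D$, and we take $b=\lfloor1/(8a)\rfloor\geq1/(16a)$. This proves the first claim of Theorem~\ref{thm:LB} for $K\geq3$. Taking $b=1$ proves the second claim for all $K\geq2$ and $\eps\leq1/33$. For larger $\eps$, the second claim is trivial once $c_0\leq1/33$.

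\medskip
\noindent{\bf Step 4}: The case $K=2$. Let $q=\lfloor1/(71\eps)\rfloor\geq2$ and $P=\lceil\frac q2\log(1/a)\rceil$. Use plateaus $X=1,\ldots,P$ with masses $\mu_x\propto(1-1/q)^x$. Then
\[
\sum_{y\geq x}\mu_y\leq q\mu_x,\qquad \mu_x\geq\frac{(1-1/q)^{x-1}}{8q}\geq\frac{a}{8q}.
\]
Suppose $M<P$. Choose a median of $X$ within each hyperword that has positive plateau mass, and let $x$ be a value that is never chosen. We use the two orthants $\{X\geq x\}$ and $\{X\geq x+1\}$. For each, the integral in \eqref{eq:var} is at most $q\mu_x+2a\leq17q\mu_x$ in the limit.

Suppose a hyperword has plateau mass $\alpha$ inside an orthant and $\tilde\alpha$ outside it. It then contributes $\alpha\tilde\alpha/(\alpha+\tilde\alpha)\geq\min(\alpha,\tilde\alpha)/2$ to the right side of \eqref{eq:var}. If its median is below $x$, then plateau $x$ is on the lighter side of the first orthant. If its median is above $x$, then plateau $x$ is on the lighter side of the second. So the two right sides sum to at least $\mu_x/2$ in the limit. For small $\rho$, this gives $\ell(\R)\geq1/(70q)>\eps$. Hence loss at most $\eps$ requires $M\geq P\geq\log(1/a)/(284\,\eps)$. This completes the proof of Theorem~\ref{thm:LB}.

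\medskip
\noindent{\bf Step 5}: Coarse nets. Let $K\geq3$. Use $P=M+1$ plateaus of equal mass, with $X=(j,P+1-j,1,\ldots,1)$ for $1\leq j\leq P$. Each plateau is an orthant by itself. Some plateau does not hold a strict majority of the plateau mass in any hyperword. Take $\gamma$ for that plateau.

Within a hyperword, let $\alpha$ be the mass of that plateau. Let $\alpha_0$ be the mass of the anchor and transition intervals, and let $\alpha_1$ be the remaining mass. Then $\alpha\leq\alpha_1$. On the remaining part, $g_\gamma\leq\sqrt\rho$. By Cauchy--Schwarz,
\[
w_K\,u'I^{\R}(w)u\leq\sum_m\frac{(\alpha_0+2\alpha_1)^2}{\alpha_0+\alpha_1/\sqrt\rho}\leq\sum_m\bigl(\alpha_0+4\sqrt\rho\,\alpha_1\bigr)\leq2a+4\sqrt\rho.
\]
On the other hand, $w_K\leq\sqrt\rho$. The equality in \eqref{eq:info} then gives $w_K\,u'I(w)u\geq1/(8P)-o(1)$. For small $\rho$, the efficiency is at most $17a(M+1)$.

For the converse, let $K\in\{3,4\}$, so that $s=1$. Apply Lemma~\ref{lem:hinge} with $\eps=1/2$ and with $\tilde a=C/M\leq1/8$ in place of $a$, and refine the net by the anchor regions. For a large enough $C$, the net has at most $M$ hyperwords. By \eqref{eq:fisher} and Lemma~\ref{lem:basic},
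\[
u'Iu\leq2\,u'I^{\R}u+\tilde a\|u\|_w^2\leq(2+\tilde a/a)\,u'I^{\R}u.
\]
For $M\leq1/a$, the efficiency is thus at least $caM$. This proves Proposition~\ref{prop:coarse}. \qed

\subsection{Proof of Theorem~\ref{thm:omega}}

\noindent{\bf Lower bound.} Use Steps 1 and 2 of Appendix~\ref{app:LB} with anchor mass $1/8$ and $\tau=\sqrt\omega$. The resulting family lies in $\Phi(a)$ for every $a\leq1/8$. Put
\[
q=\lceil(2M)^{1/D}\rceil,\qquad L=\min\bigl\{q,\ \lfloor\tfrac14\log(1/\omega)\rfloor\bigr\}\geq1.
\]
Use $P=q^D$ plateaus of equal mass, with $r_l=e^{-Lx_l/q}$ for $x\in\{1,\ldots,q\}^D$. With transition intervals of equal length, we can take $\|r_l\|_{C^\beta}=O(M^\beta)$. So the family is regular when $\omega\leq M^{-2\beta}$.

Consider the $DL$ vectors $\gamma$ that have one entry equal to $e^j$, with $1\leq j\leq L$, and all other entries equal to $1/(2D)$. The weights in \eqref{eq:gamma} are then at least $\tau e^{-L}/(4D)\geq\omega^{3/4}/(4K)\geq\omega$.

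Take two distinct plateaus, with values $r$ and $\tilde r$. Let $l$ maximize $|\log r_l-\log\tilde r_l|$, call the maximum $t\geq L/q$, and assume $r_l<\tilde r_l$. Choose the vector $\gamma$ whose large entry is in position $l$ and satisfies $\gamma_lr_l\in[1,e)$. Then $\gamma'r\leq4$, and
\[
\gamma'(\tilde r-r)\geq(e^t-1)-t/2\geq L/(2q).
\]
So the two values of $g_\gamma$ differ by at least $L/(55q)$. By \eqref{eq:nbr} with $V_0=1$, the points $z$ and $\tilde z$ lie in distinct plateaus with probability at least $1/2$. Sum \eqref{eq:var} over the $DL$ vectors, and use $\int\A_Kg_\gamma\leq1$. This gives $\ell_\omega(\R)\geq cL/q^2\geq c\,\delta(M,\omega)$.

\medskip
\noindent{\bf Upper bound.} If $M<K4^D$, the bound is trivial. Otherwise take the threshold net with the largest $J$ such that $K(4J)^D\leq M$. Fix $w$ with $\min_kw_k\geq\omega$ and $u$ with $\|u\|_w=1$, so that $u'I(w)u\geq a$.

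Fix $k$. On $\Z_k$, write $r=\A/\A_k$, so that $r_k=1$. For a function $\varphi$ of $r$, define its Jensen gap
\[
\mathcal{J}(\varphi)=\sum_{\R_m\subset\Z_k}\int_{\R_m}\A_k\,\bigl[\varphi(r)-\varphi(\bar r_m)\bigr],
\]
where $\bar r_m$ is the mean of $r$ on $\R_m$ under $\A_k$. The contribution of $\Z_k$ to $u'Iu-u'I^{\R}u$ is $\mathcal{J}(\phi)$, with $\phi(r)=(u'r)^2/w'r$.

We compare $\phi$ with a sum of functions of one variable. For $t>0$, let
\[
\psi_t(x)=\int_0^\infty\Bigl(1-\frac xy\Bigr)_+\min\Bigl(\frac yt,\frac ty\Bigr)\frac{dy}{y},\qquad\text{so that}\quad\psi_t''(x)=\frac1{x^2}\min\Bigl(\frac xt,\frac tx\Bigr).
\]
Put $f=u'r/w'r$. We have $u_l^2\leq w_l$ and $f^2\leq\sum_jw_jr_j^2/(w'r)^2$. The second derivative of $\phi$ in a direction $v$ with $v_k=0$ is
\[
\frac{2\bigl((u-fw)'v\bigr)^2}{w'r}\leq4K\sum_{l\neq k}v_l^2\Bigl[\frac{w_l}{w'r}+\sum_j\frac{w_l^2w_jr_j^2}{(w'r)^3}\Bigr].
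\]
The first term in brackets is at most $1/r_l=\psi_1''(r_l)$. For the others, put $x=w_lr_l/w_j$. Since $w'r\geq w_j\max(r_j,x)$ and $r_j\leq1$,
\[
\frac{w_l^2w_jr_j^2}{(w'r)^3}\leq\frac{1}{r_l^2}\cdot\frac{x^2r_j^2}{\max(r_j,x)^3}\leq\frac{\min(x,1/x)}{r_l^2}=\psi''_{w_j/w_l}(r_l).
\]
Hence $8K\sum_{l\neq k}\sum_j\psi_{w_j/w_l}(r_l)-\phi(r)$ is convex on $(0,1]^D$. By continuity, it is convex on $[0,1]^D$. It follows that
\begin{equation}\label{eq:compare}
\mathcal{J}(\phi)\leq8K\sum_{l\neq k}\sum_j\mathcal{J}\bigl(\psi_{w_j/w_l}(r_l)\bigr).
\end{equation}

The function $(1-r_l/y)_+$ is affine on every piece for coordinate $l$, except possibly one open interval that contains $y$. Let $y_0$ be the left end of that interval. The interval has mass at most $1/J$, and the function lies in $[0,1-y_0/y]$ on it. So the Jensen gap of this function is at most $(1-y_0/y)/J$. The map $F$ is concave, with $F'(y)=1/(2\sqrt{y(y+\omega)})$ and $F(1)\leq C\log(1/\omega)$. Therefore
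\[
1-\frac{y_0}{y}\leq\min\Bigl\{1,\ \frac{2F(1)}{J}\sqrt{1+\frac\omega y}\Bigr\}.
\]
For $t\geq\omega$, the integral of $\sqrt{1+\omega/y}$ against $\min(y/t,t/y)\,dy/y$ is bounded by an absolute constant. Every ratio $w_j/w_l$ is at least $\omega$. So \eqref{eq:compare} gives
\[
\mathcal{J}(\phi)\leq C\min\bigl\{J^{-1},\ J^{-2}\log(1/\omega)\bigr\}\leq C\,\delta(M,\omega).
\]
Sum over $k$ and divide by $u'I(w)u\geq a$. \qed

\end{document}
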